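\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bff}{\mathbf f}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathrm E}
\newcommand{\DNN}{\cF^{\mathrm{DNN}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\def\hat{\widehat}

\begin{document}

\title{\bf Minimax convergence rates of deep neural networks for classification under the margin condition}
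\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Ohn and Kim obtained convergence rates of deep neural network (DNN) classifiers learned with the hinge loss for a piecewise smooth decision boundary, under the Tsybakov noise condition and a geometric margin condition. We improve their rates by a power of the sample size for all finite values of the exponents, and we prove a lower bound that matches up to a logarithmic factor. We also find the minimax exponent when the conditional class probability is smooth as well, and we attain it adaptively. In addition, we explain the earlier exponent: under the margin condition it cannot be exceeded by any rule that sees only the empirical 0-1 risk, or only the empirical hinge risk of functions bounded by one, whatever class and fixed penalty are used. In contrast, unpenalized hinge loss minimization over a suitable class of DNNs with any output bound larger than one attains the minimax exponent. Thus, in this problem, minimizing the hinge loss can be polynomially better than minimizing the 0-1 loss over any class.

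\noindent
Keywords: Classification, Deep neural network, Hinge loss, Margin condition, Minimax rate
\end{abstract}

\section{Introduction}

Several features of a distribution make classification easier. The decision boundary may be smooth (with exponent $\alpha$), the conditional class probability may be smooth ($\beta$), few inputs may lie near the boundary ($\gamma$), and few inputs may have very noisy labels ($q$). \citet{KOK} showed that sparse deep neural networks (DNNs) learned with the hinge loss benefit from each of them. For a piecewise smooth boundary in $[0,1]^d$ and margin exponent $\gamma\ge1$, their Theorem 3 bounds the excess risk by
\begin{equation}\label{eq:old}
\left(\frac{\log^3n}{n}\right)^{\frac{\alpha\gamma(q+1)}{\alpha\gamma(q+2)+(d-1)(q+1)}},
\end{equation}
and their Theorem 1, which does not use the margin condition, gives the same expression with $\gamma=1$. They noted that the latter falls short of the lower bound of \citet{T04}, and asked whether this is the price of replacing the 0-1 loss by the hinge loss.

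Without the margin condition, the optimal exponents are classical for empirical risk minimization under entropy conditions \citep{MT95,MT99,T04,A04}. For DNNs, \citet{Hu} and \citet{Meyer} reached the exponent of \citet{T04}. Both use the 0-1 loss, and both add an upper bound on the signal near the boundary that matches the noise exponent. \citet{ZSZ} proved optimal rates for the hinge loss when the conditional class probability is a composition of smooth functions.

Less is known under the margin condition. \citet{GP} proved lower bounds for noiseless labels, including $n^{-\gamma/(\gamma+d-1)}$ for H\"older boundaries with $\alpha\le1$. \citet{BS} obtained upper bounds for histogram rules when the distance to the boundary controls the noise. With noisy labels and the one-sided noise condition, we know of no earlier result that determines the minimax rate. The difficulty is that the margin condition restricts the mass near the true boundary only, so it gives no entropy bound for the class of candidate classifiers.

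In this paper, we show that a DNN classifier learned with the hinge loss attains the exponent
\begin{equation}\label{eq:new}
\min\left\{\frac{\bar\alpha\gamma}{\bar\alpha\gamma+d-1},\ \frac{\bar\alpha\gamma(q+1)}{\bar\alpha\gamma(q+2)+(d-1)q}\right\},\qquad \bar\alpha=\max\{\alpha,1\},
\end{equation}
and that no estimator does better. It is strictly larger than the exponent in (\ref{eq:old}) for all finite $\alpha,\gamma$ and $q$. This is a special case of a result in which all four features are present at once. We then show that for $\alpha\ge1$ the exponent in (\ref{eq:old}) is the best possible among estimators that depend on the data only through the signed measure $\sum_iy_i\delta_{\bx_i}$. These include minimizers of the empirical 0-1 risk over arbitrary classes. The hinge loss escapes this restriction as soon as the outputs may exceed one.

Our estimator turns a chaining bound into a penalty. Chaining bounds for classification that account for variances are due to \citet{A04} and \citet{AB}, and \citet{AA} derived a different regularizer for networks from chaining. Our networks are built with the tools of \citet{Y}, \citet{PV} and \citet{SH}, and the idea of representing the Bayes classifier exactly outside a small set is taken from \citet{KOK}.

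Section 2 defines the estimator. Section 3 gives its convergence rate and the minimax lower bound. Section 4 compares the hinge loss with the 0-1 loss, and Section 5 lists what remains open. All proofs are in the Appendix.

\subsection{Notations}

Let $\cX=[0,1]^d$ with $d\ge2$, and let $\bx_{-l}$ be $\bx$ with the $l$-th coordinate removed. We put $\sigma(z)=\max\{z,0\}$ and $\sign(0)=1$. For $c\ge0$, the projection onto $[-c,c]$ is $\clip_c(z)=\sigma(z+c)-\sigma(z-c)-c$, and $\clip=\clip_1$. For $p>0$ and $k=\lceil p\rceil-1$, the H\"older ball $\cH^{p,r}$ on a cube consists of the $k$ times continuously differentiable functions with
\[
\|g\|_{\cH^p}=\max_{|\mathbf m|\le k}\|\partial^{\mathbf m}g\|_\infty+\max_{|\mathbf m|=k}\sup_{\bz\ne\bz'}\frac{|\partial^{\mathbf m}g(\bz)-\partial^{\mathbf m}g(\bz')|}{\|\bz-\bz'\|_2^{p-k}}\le r .
\]
The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters of the model, and $n$ is sufficiently large.

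\section{Estimation of the classifier with a chain of DNNs}

We observe independent copies $(\bx_i,y_i)$, $i=1,\dots,n$, of $(\bX,Y)\in\cX\times\{-1,1\}$. We write $P$ for their law, $P_X$ for the law of $\bX$, $P_n$ for the empirical law, and $Pv$, $P_nv$ for the integrals of a function $v(\bx,y)$. Let $\eta(\bx)=\Pr(Y=1|\bX=\bx)$ and $u=2\eta-1$. A Bayes classifier is a map $C^*:\cX\to\{-1,1\}$ with $uC^*\ge0$. The \emph{excess risk} of a function $f$ is
\[
\cE(f,C^*)=\Pr(\sign f(\bX)\ne Y)-\Pr(C^*(\bX)\ne Y)=P\big[|u|\one(\sign f\ne C^*)\big].
\]
Let $\phi(z)=\sigma(1-z)$ be the hinge loss. If $\|f\|_\infty\le1$, then $\phi(yf)=1-yf$, and the \emph{excess $\phi$-risk} satisfies
\begin{equation}\label{eq:zhang}
\cE_\phi(f,C^*)=P[y(C^*-f)]=P\big[|u|\,|f-C^*|\big]\ge\cE(f,C^*).
\end{equation}

\subsection{Necessity of several network sizes}

We begin with an informal motivation. One part of the input space may carry little mass, clean labels and an intricate boundary, and so require a large network. Another part may carry more mass, noisy labels and no boundary at all, and a large network overfits there. The rate (\ref{eq:old}) is the best compromise between the two. \citet{Hu} pointed out a similar conflict between different portions of the boundary.

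Under the margin condition, a large and a small approximation of $C^*$ differ only on a set of small probability. We therefore let a large network overrule a smaller one, but charge it for the fraction of the inputs on which it does so.

\subsection{Learning a chain of DNNs with the hinge loss}

As in \citet{KOK}, $\DNN(L,N,S,B,F)$ denotes the class of functions on $\cX$ that are bounded by $F$ and computed by a network with activation $\sigma$, at most $L$ hidden layers, at most $N$ nodes per layer, and at most $S$ nonzero parameters, each bounded by $B$ in absolute value. For an integer $L$, put
\[
\cF_j=\DNN(L,\,L2^j,\,L2^j,\,2^L,\,1),\qquad j=0,1,\dots
\]
Fix integers $0\le j_0\le J$ and weights $0<\lambda_{j_0}\le\dots\le\lambda_J\le1$. A \emph{chain} is a sequence of functions $\bff=(f_{j_0},\dots,f_J)$, and its \emph{disagreement function} is
\[
\pi_{\bff}(\bx)=\sum_{j=j_0+1}^J\lambda_j|f_j(\bx)-f_{j-1}(\bx)|.
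\]
Let $\hat\bff$ be any measurable minimizer, up to an error $1/n$, of
\begin{equation}\label{eq:est}
\frac1n\sum_{i=1}^n\big\{\phi(y_if_J(\bx_i))+\pi_{\bff}(\bx_i)\big\}\quad\text{over }\bff\in\cF_{j_0}\times\dots\times\cF_J .
\end{equation}
Our estimator $\hat f_n$ is the last network of $\hat\bff$; the others are discarded after training. When $j_0=J$, it is the estimator of \citet{KOK}.

\section{Minimax convergence rates of DNN classifiers with the hinge loss}

A \emph{piece} is a set $\bigcap_{k=1}^K\{\bx\in\cX:x_{l_k}\ge g_k(\bx_{-l_k})\}$ with $g_k\in\cH^{\alpha,r}([0,1]^{d-1})$ and $1\le l_k\le d$. The class $\cC^{\alpha,r,K,T}$ consists of the classifiers whose positive set is a union of at most $T$ disjoint pieces. The \emph{decision boundary} $D^*$ is the boundary of $\{C^*=1\}$ relative to $\cX$. We let $\Delta(\bx)$ be the Euclidean distance from $\bx$ to $D^*$, with $\Delta=\infty$ if $D^*$ is empty.

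For $\alpha,\gamma\in(0,\infty)$ and $\beta,q\in[0,\infty)$, let $\cP(\alpha,\beta,\gamma,q)$ be the set of distributions for which some versions of $\eta$ and $C^*$ satisfy the following conditions, with fixed constants $r,K,T,C_N,C_M$.
\begin{itemize}
\item[(B)] $C^*\in\cC^{\alpha,r,K,T}$.
\item[(N)] $P_X(|u|\le t)\le C_Nt^q$ for all $t>0$.
\item[(M)] $P_X(\Delta\le\epsilon)\le C_M\epsilon^\gamma$ for all $\epsilon>0$.
\item[(S)] If $\beta>0$, then $\eta\in\cH^{\beta,r}(\cX)$. If $\beta=0$, nothing is required.
\end{itemize}
\citet{KOK} state (M) for the set $\{\eta=1/2\}$, which they treat as containing $D^*$. The two sets coincide in all the distributions used for our lower bounds. In the lower bounds, $r,C_N,C_M$ are assumed to exceed a constant depending only on $d,\alpha,\beta,\gamma,q$.

\emph{Throughout, we assume that $\alpha\ge1$ or $\beta\le1$.} This is no restriction when $\beta=0$. Define
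\[
s=\max\{\bar\alpha\min(\beta,1),\beta\},\qquad b=\frac{s}{d-1},\qquad a=\frac{\max\{\bar\alpha\gamma,qs\}}{d-1},
\]
and
\begin{equation}\label{eq:theta}
\theta=\min\{\theta_1,\theta_2\},\qquad \theta_1=\frac{a+b}{a+2b+1},\qquad\theta_2=\frac{a(q+1)}{a(q+2)+q}.
\end{equation}
Let $\ell_n=\log n$ if $a=1$, and $\ell_n=1$ otherwise.

\begin{theorem}\label{th:upper}
Let $L=\lceil A\log n\rceil$ for a sufficiently large constant $A$, and let $j_0,J,\lambda_j$ be given by (\ref{eq:tuning}) with $\bar n=n/\log^3n$. Then the estimator defined by (\ref{eq:est}) satisfies
\begin{equation}\label{eq:upper}
\sup_{P\in\cP(\alpha,\beta,\gamma,q)}\E\big[\cE(\hat f_n,C^*)\big]\lesssim\ell_n\left(\frac{\log^3n}{n}\right)^{\theta}.
\end{equation}
The same bound holds for the excess $\phi$-risk.
\end{theorem}

\begin{theorem}\label{th:lower}
With the infimum taken over all estimators,
\[
\inf_{\hat f}\sup_{P\in\cP(\alpha,\beta,\gamma,q)}\E\big[\cE(\hat f,C^*)\big]\gtrsim n^{-\theta}.
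\]
If $\gamma\ge1$, this remains true when $P_X$ is required to have a Lebesgue density bounded by a suitable constant depending on $d$.
\end{theorem}

Theorem \ref{th:erm} below removes the logarithmic gap when $\alpha\ge\max\{1,\beta\}$ and $a\ne1$.

\subsection{Case 1: Smooth boundary with the margin condition}

Let $\beta=0$, which is the setting of Theorem 3 of \citet{KOK}. Then $b=0$, $a=\bar\alpha\gamma/(d-1)$, and $\theta$ equals (\ref{eq:new}). The exponent in (\ref{eq:old}) is at most
\begin{equation}\label{eq:theta0}
\theta_0=\frac{a(q+1)}{a(q+2)+q+1},
\end{equation}
with equality for $\alpha\ge1$. Clearly $\theta_0<\theta_2$. Also $\theta_0<\theta_1$, because $a(q+2)+q+1>(a+1)(q+1)$. For instance, if $\alpha\ge1$, $\alpha\gamma=d-1$ and $q=0$, the exponent rises from $1/3$ to $1/2$.

The setting of their Theorem 1 is included, provided that $P_X$ has a bounded density, as its approximation step requires. Indeed, $D^*$ lies in a union of at most $KT$ graphs, and a point within distance $\epsilon\le1$ of a graph is within $O(\epsilon^{\min(\alpha,1)})$ of it along the corresponding coordinate. Hence (M) holds with $\gamma=\min(\alpha,1)$, and $\bar\alpha\gamma=\alpha$. For $\alpha\ge d-1$, (\ref{eq:new}) is then the exponent of \citet{T04}. So the gap observed by \citet{KOK} is not caused by the hinge loss.

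\subsection{Case 2: Smooth conditional class probability in addition}

For general $\beta$, the exponent has three regimes:
\[
\theta=\begin{cases}
\dfrac{s(q+1)}{s(q+2)+d-1}&\text{if }\bar\alpha\gamma\le qs,\\[9pt]
\dfrac{\bar\alpha\gamma+s}{\bar\alpha\gamma+2s+d-1}&\text{if }qs<\bar\alpha\gamma\le d-1,\\[9pt]
\dfrac{\bar\alpha\gamma(q+1)}{\bar\alpha\gamma(q+2)+(d-1)q}&\text{if }\bar\alpha\gamma>\max\{qs,d-1\}.
\end{cases}
\]
The first has the form of the exponent $\beta(q+1)/(\beta(q+2)+d)$ of \citet{AT}, with $d-1$ in place of $d$ and $s\ge\beta$ in place of $\beta$. The assumptions together can give more than each does separately. For $d=9$, $\alpha=\gamma=2$, $q=0$ and $\beta=1$, Theorems 2 and 3 of \citet{KOK} give the exponents $1/11$ and $1/4$. The minimax exponent is $1/3$ without (S) and $3/8$ with it.

\subsection{Adaptive estimation}

Split the data into two halves. On the first half, compute the estimator (\ref{eq:est}) for every $L\le n$, every $0\le j_0\le J\le\log_2n$, and every nondecreasing sequence of weights that are integer powers of two in $[1/n,1]$. Let $\hat f_n^{\rm ad}$ be the resulting network with the smallest empirical hinge risk on the second half. That such a hold-out step adapts to the noise exponent is well known \citep{M07}.

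\begin{theorem}\label{th:adapt}
The estimator $\hat f_n^{\rm ad}$, which uses no parameter of the model, satisfies (\ref{eq:upper}) for each of the models $\cP(\alpha,\beta,\gamma,q)$ above. Under \textup{(N)} and \textup{(S)} alone, with $\beta>0$, its expected excess risk is $O\big((\log^3n/n)^{\beta(q+1)/(\beta(q+2)+d)}\big)$.
\end{theorem}

\section{Use of the 0-1 loss}

One might hope to reach the exponent $\theta$ by minimizing the 0-1 loss over a well-chosen class, as is possible without the margin condition. We show that this cannot be done.

Let $\nu_n=\sum_{i=1}^ny_i\delta_{\bx_i}$. We call an estimator \emph{signed} if it is a function of $n$, $\nu_n$ and a random seed independent of the data. For every classifier $C$ and every $f$ with $\|f\|_\infty\le1$,
\[
\sum_{i=1}^n\one(C(\bx_i)\ne y_i)=\frac12\Big(n-\int C\,{\rm d}\nu_n\Big),\qquad\sum_{i=1}^n\phi(y_if(\bx_i))=n-\int f\,{\rm d}\nu_n .
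\]
Hence a minimizer of either criterion is signed, whatever the class and the added penalty, as long as these are chosen before seeing the data and ties are resolved from the criterion alone. This covers the hinge loss estimators of \citet{KOK}, which have $F=1$, and the square root penalized classifier of \citet{TG}.

\begin{theorem}\label{th:signed}
Let $\beta=0$, and let $\theta_0$ be given by (\ref{eq:theta0}). Then
\[
\inf_{\hat f\ \textup{signed}}\ \sup_{P\in\cP(\alpha,0,\gamma,q)}\E\big[\cE(\hat f,C^*)\big]\gtrsim n^{-\theta_0}.
\]
\end{theorem}

For $\alpha\ge1$, the exponent in (\ref{eq:old}) is therefore sharp for the estimator of \citet{KOK}, and no other choice of depth, width, sparsity or weight bound improves it. The proof uses inputs with atoms, which (M) allows. It shows that many noisy labels that nearly cancel can produce the same $\nu_n$ as a few clean labels.

The hinge loss is not linear outside $[-1,1]$, so it can detect such cancellation. The next theorem shows that this suffices, even without a penalty.

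\begin{theorem}\label{th:erm}
Fix $F>1$. There is a finite class $\cF_n^{F}$ of DNNs with activation $\sigma$, depth $O(\log n)$ and outputs bounded by $F$, drawn at random independently of the data, with the following property. Every measurable minimizer $\tilde f_n$ of $\sum_{i=1}^n\phi(y_if(\bx_i))$ over $\cF_n^F$ satisfies (\ref{eq:upper}). If $\alpha\ge\max\{1,\beta\}$ and $a\ne1$, the class can be chosen so that
\[
\sup_{P\in\cP(\alpha,\beta,\gamma,q)}\E\big[\cE(\tilde f_n,C^*)\big]\lesssim n^{-\theta}.
\]
Here the constants may depend on $F$, and the expectation includes the draw of the class.
\end{theorem}

The only random element of $\cF_n^F$ is one shared bias. Its networks have outputs larger than one in absolute value where a fine approximation overrules a coarse one, so that errors cost more there.

\section{Concluding Remarks}

We determined the minimax exponent under the smooth boundary, margin and noise conditions, and showed that the hinge loss attains it while no signed estimator does.

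Some questions remain. The range $\alpha<1<\beta$ of the joint model is not covered. The exact logarithmic factor is open when $a=1$ or $\alpha<\max\{1,\beta\}$. Theorem \ref{th:signed} makes no claim about models restricted to bounded densities. The class in Theorem \ref{th:erm} contains a few exponentially large weights, whereas the weights in Theorem \ref{th:upper} are polynomially bounded. Finally, our upper bounds concern global minimizers, and we have not studied how to compute them.

\appendix
\section{Appendix}

\subsection{Complexity measures and a maximal inequality}

Let $\cN(\delta,\cF)$ be the covering number of $\cF$ in the supremum norm. We use two known bounds. For $N\ge d$, $B\ge1$ and $0<\delta\le1$,
\begin{equation}\label{eq:entropy}
\log\cN\big(\delta,\DNN(L,N,S,B,\infty)\big)\le2L(S+1)\log\big(\delta^{-1}(L+1)(N+1)B\big);
\end{equation}
see Proposition 1 of \citet{KOK}, which goes back to \citet{SH} and \citet{Suz}. By Theorem 2.7.1 of \citet{VW},
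\begin{equation}\label{eq:KT}
\log\cN\big(\delta,\cH^{\alpha,r}([0,1]^{d-1})\big)\lesssim\delta^{-(d-1)/\alpha}.
\end{equation}
After doubling the radius, a covering set of any subclass may be taken inside that subclass. We also use the following standard form of Bernstein's inequality.

\begin{lemma}\label{lem:max}
Let $\cV$ be a finite set of functions of $(\bx,y)$ bounded in absolute value by $B$, and let $\hat v\in\cV$ depend on the data. For every $\mu\in(0,1]$,
\[
\E\big[(P-P_n)\hat v\big]\le\mu\,\E\big[P|\hat v|\big]+\frac{B\log|\cV|}{n\mu}.
\]
\end{lemma}

\begin{proof}
If $|Z|\le1$, then $e^Z\le1+Z+Z^2$, so $\E e^{Z-\E Z}\le e^{\E Z^2}$. Apply this to $Z=-\mu v/B$, for which $\E Z^2\le\mu^2P|v|/B$. By independence,
\[
\E\exp\Big\{\frac{n\mu}{B}\big((P-P_n)v-\mu P|v|\big)\Big\}\le1\qquad(v\in\cV).
\]
Sum over $v$ and use Jensen's inequality.
\end{proof}

\subsection{Generic convergence rate for chains}

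Let $W=\{\bx:|u(\bx)|\le1/2\}$, and abbreviate $\cE_\phi(f,C^*)$ to $R(f)$. We assume the following.
\begin{itemize}
\item[(A1)] $0<\lambda_{j_0}\le\dots\le\lambda_J\le1$ and $\sum_j\lambda_j\le7$.
\item[(A2)] $\cG_j$ is a finite class of functions $\cX\to[-1,1]$ with $\log|\cG_j|\le H2^j$.
\item[(A3)] For some $\kappa\in(0,1]$, every chain $\bff\in\prod_j\cG_j$ is assigned a function $\psi_{\bff}(\bx,y)$ with $0\le\psi_{\bff}\le\pi_{\bff}$ and $P\psi_{\bff}\ge\kappa P[\pi_{\bff}\one_W]$.
\end{itemize}
Note that $\pi_{\bff}\le14$.

\begin{proposition}\label{prop:oracle}
Assume \textup{(A1)--(A3)}. Suppose that $\hat\bff\in\prod_j\cG_j$ minimizes $P_n[1-yf_J+\psi_{\bff}]$ over $\prod_j\cG_j$ up to a random error $\varrho\ge0$. Then, for every $\bff\in\prod_j\cG_j$,
\[
\E R(\hat f_J)\le2\{R(f_J)+P\pi_{\bff}+\E\varrho\}+\lambda_{j_0}P_X(|u|\le\lambda_{j_0})+\frac{CH}{\kappa n}\sum_{j=j_0}^J\frac{2^j}{\lambda_j},
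\]
where $C$ is a universal constant.
\end{proposition}

\begin{proof}
Write $\hat\pi$, $\hat\psi$ for the functions attached to $\hat\bff$, and $e_j=H2^j/(\kappa n\lambda_j)$. Comparing the criterion at $\hat\bff$ and $\bff$ and taking expectations gives
\begin{equation}\label{eq:basic}
\begin{aligned}
\E R(\hat f_J)+\E P\hat\psi\le{}&R(f_J)+P\pi_{\bff}+\E\varrho\\
&+\E(P-P_n)\hat\psi+\E(P-P_n)[y(C^*-\hat f_J)].
\end{aligned}
\end{equation}
The logarithm of the number of chains is at most $H2^{J+1}$. Lemma \ref{lem:max} with $\mu=1/2$ thus yields
\[
\E(P-P_n)\hat\psi\le\tfrac12\E P\hat\psi+Ce_J .
\]
For the last term of (\ref{eq:basic}), decompose
\[
C^*-\hat f_J=(C^*-\hat f_J)\one_{W^c}+(C^*-\hat f_{j_0})\one_W+\sum_{j=j_0+1}^J(\hat f_{j-1}-\hat f_j)\one_W ,
\]
and apply Lemma \ref{lem:max} to $y$ times each summand.

For the first summand take $\mu=1/8$. Since $|u|>1/2$ on $W^c$, its contribution is at most $\frac14\E R(\hat f_J)+Ce_J$.

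For the second take $\mu=\kappa\lambda_{j_0}/4$. The weights are nondecreasing, so
\[
\lambda_{j_0}|C^*-\hat f_{j_0}|\le\lambda_{j_0}|C^*-\hat f_J|+\hat\pi\le|u||C^*-\hat f_J|+2\lambda_{j_0}\one(|u|\le\lambda_{j_0})+\hat\pi .
\]
The contribution is therefore at most
\[
\tfrac14\E R(\hat f_J)+\tfrac12\lambda_{j_0}P_X(|u|\le\lambda_{j_0})+\tfrac\kappa4\E P[\hat\pi\one_W]+Ce_{j_0}.
\]

The summand with index $j$ ranges over a set of log-cardinality at most $H2^{j+1}$. With $\mu=\kappa\lambda_j/4$, these summands together contribute at most $\frac\kappa4\E P[\hat\pi\one_W]+C\sum_{j>j_0}e_j$.

By (A3), the terms involving $\hat\pi$ and $\hat\psi$ add up to at most $\E P\hat\psi$, which cancels in (\ref{eq:basic}). Moving $\frac12\E R(\hat f_J)$ to the left completes the proof.
\end{proof}

For $1\le\bar n\le n$, we use the tuning
\begin{equation}\label{eq:tuning}
J=\left\lfloor\frac{\log_2\bar n}{a+2b+1}\right\rfloor,\qquad j_0=\left\lfloor\frac{q\log_2\bar n}{a(q+2)+q}\right\rfloor,\qquad\lambda_j=2^{\lceil(j(1+a)-\log_2\bar n)/2\rceil}.
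\end{equation}
Here $j_0\le J$ because $qb\le a$. Since $2^{J(1+a)}\le\bar n$, we have $\bar n^{-1/2}\le\lambda_j\le\min\{1,2\cdot2^{(j-J)/2}\}$ for $j\le J$, and (A1) holds.

\begin{lemma}\label{lem:rate}
Assume \textup{(N)}, and let $f_j:\cX\to[-1,1]$, $j_0\le j\le J$, satisfy
\begin{equation}\label{eq:good}
P_X(f_j\ne C^*)\lesssim2^{-ja},\qquad|u|\lesssim2^{-jb}\ \text{ on }\{f_j\ne C^*\}.
\end{equation}
Under (\ref{eq:tuning}),
\[
R(f_J)+P\pi_{\bff}+\lambda_{j_0}P_X(|u|\le\lambda_{j_0})+\sum_{j=j_0}^J\frac{2^j}{\bar n\lambda_j}\lesssim\ell_n\bar n^{-\theta}.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:zhang}), $R(f_J)\lesssim2^{-J(a+b)}\asymp\bar n^{-\theta_1}$. Since $\lambda_{j_0}\asymp\bar n^{-a/(a(q+2)+q)}$, the third term is $O(\lambda_{j_0}^{q+1})=O(\bar n^{-\theta_2})$. Both $\lambda_j2^{-ja}$ and $2^j/(\bar n\lambda_j)$ are of order $(2^{j(1-a)}/\bar n)^{1/2}$. Hence the other two terms are bounded by a multiple of
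\[
\sum_{j=j_0}^J\big(2^{j(1-a)}/\bar n\big)^{1/2}.
\]
The first summand is of order $\bar n^{-\theta_2}$ and the last is of order $\bar n^{-\theta_1}$. The sum is geometric if $a\ne1$, and has $O(\log n)$ equal terms if $a=1$.
\end{proof}

\subsection{Approximation of the Bayes classifier}

The maximum and minimum of two numbers, the absolute value, and $(z,c)\mapsto\clip_c(z)$ are computed exactly by networks of constant size. A scalar is carried through a layer, or passed from one network to another, by $z=\sigma(z)-\sigma(-z)$. After unused nodes are deleted, the width is at most the number of nonzero parameters. We use these facts without further mention.

Let $1/w\in\mathbb N$. For a point $\bz$ of the grid $w\mathbb Z^{d'}\cap[0,1]^{d'}$, put $\chi_{\bz}(\bx)=\prod_l\sigma(1-|x_l-z_l|/w)$. These functions sum to one on $[0,1]^{d'}$. For a set $I$ of grid points, let $\chi_I=\sum_{\bz\in I}\chi_{\bz}$. The next lemma is the construction of \citet{Y}, restricted to a part of the grid in the spirit of \citet{NI}.

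\begin{lemma}\label{lem:taylor}
For $v\in\cH^{p,r}([0,1]^{d'})$, there is a network $\tilde v$ with $O(\log(2/w))$ layers and $O((|I|+1)\log(2/w))$ nonzero parameters of magnitude $O(1/w)$ such that $\|\tilde v-\chi_Iv\|_\infty\le cw^p$. All constants depend only on $d',p,r$.
\end{lemma}

\begin{proof}
Let $v_{\bz}$ be the Taylor polynomial of $v$ at $\bz$ of degree $\lceil p\rceil-1$. Then $\|\sum_{\bz\in I}\chi_{\bz}v_{\bz}-\chi_Iv\|_\infty\lesssim w^p$. Each $\chi_{\bz}v_{\bz}$ is a linear combination, with bounded coefficients, of $O(1)$ products of $O(1)$ factors in $[0,1]$. Each factor is a coordinate or a univariate hat function. A product of a fixed number of factors in $[0,1]$ is computed within $\delta\le1$ by a network of bounded width, bounded weights and depth $O(\log(2/\delta))$ \citep[Lemma A.3]{SH}. Take $\delta=w^{p+d'}$ and use $|I|\le(2/w)^{d'}$.
\end{proof}

\begin{proposition}\label{prop:approx}
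Let $L=\lceil A\log n\rceil$ with $A$ sufficiently large, and let $0\le j\le\log_2n$. For every $P\in\cP(\alpha,\beta,\gamma,q)$, there is $f_j\in\cF_j$ satisfying (\ref{eq:good}). If $\alpha\ge\max\{1,\beta\}$, then $f_j$ can be taken from a subset of $\cF_j$ that does not depend on $P$ and has log-cardinality $O(2^j)$.
\end{proposition}

\begin{proof}
Put $w=1/\lceil2^{j/(d-1)}\rceil$.

\emph{Step 1: boundary functions.} For a number $h\asymp w^{\bar\alpha}$ and each $g\in\cH^{\alpha,r}([0,1]^{d-1})$, we construct a network $\tilde g$ with
\begin{equation}\label{eq:sandwich}
g(\bz)\le\tilde g(\bz)\le h+\max\big\{g(\bz'):\bz'\in[0,1]^{d-1},\ \|\bz'-\bz\|_\infty\le2h\big\}.
\end{equation}
If $\alpha\ge1$, replace $g$ by a nearest member of a fixed minimal $w^\alpha$-covering set inside the H\"older ball, and apply Lemma \ref{lem:taylor} with the full grid. The result is within $h/2$ of $g$ for $h=2(c+1)w^\alpha$. Adding $h/2$ gives $\tilde g$.

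If $\alpha<1$, take $h=w$. For each grid point $\bz_0$, let $c_{\bz_0}$ be the maximum of $g$ over the points within supremum distance $h$ of $\bz_0$. Set
\[
\tilde g(\bz)=\max_{\bz_0}\Big\{c_{\bz_0}-\frac{4r}h\,\sigma\big(\|\bz-\bz_0\|_\infty-h/2\big)\Big\}.
\]
A nearest grid point gives a term that is at least $g(\bz)$. A term with $\|\bz-\bz_0\|_\infty\ge h$ is at most $-r\le g(\bz)$. Every other term is at most the maximum in (\ref{eq:sandwich}). So (\ref{eq:sandwich}) holds. A binary tree computes $\tilde g$ with $O(\log(2/w))$ layers and $O(w^{-(d-1)})$ parameters.

If $h>1/2$, then $j$ is bounded by a constant and $f_j=0$ satisfies (\ref{eq:good}). From now on, $h\le1/2$.

\emph{Step 2: exactness away from the boundary.} Let the $t$-th piece of $C^*$ be given by $(l_{tk},g_{tk})_{k\le K}$. Put $\bx'=(1-2h)\bx+2h(1,\dots,1)$ and
\[
\Psi(\bx)=\max_t\min_k\big\{x'_{l_{tk}}-\tilde g_{tk}(\bx'_{-l_{tk}})\big\},\qquad f^\circ=\clip(2\Psi/h-1).
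\]
We claim that $f^\circ=C^*$ outside $\Omega=\{\Delta\le4\sqrt d\,h\}$. Let $\bx\notin\Omega$. The set $B$ of points of $\cX$ within supremum distance $4h$ of $\bx$ is connected and misses $D^*$, so $C^*$ is constant on $B$.

If $C^*=-1$ on $B$, then $\bx'\in B$ violates a constraint of each piece. As $\tilde g_{tk}\ge g_{tk}$, we get $\Psi(\bx)<0$ and $f^\circ(\bx)=-1$.

If $C^*=1$ on $B$, then $B$ lies in a single piece, because the pieces are closed and disjoint. Let $(l,g)$ be a constraint of this piece, and let $\bz'\in[0,1]^{d-1}$ satisfy $\|\bz'-\bx'_{-l}\|_\infty\le2h$. The point with $l$-th coordinate $x'_l-2h$ and remaining coordinates $\bz'$ belongs to $B$, so $x_l'-2h\ge g(\bz')$. By (\ref{eq:sandwich}), $\Psi(\bx)\ge h$ and $f^\circ(\bx)=1$.

\emph{Step 3: exactness where the signal is large.} We find $f_j$ such that
\begin{equation}\label{eq:both}
\{f_j\ne C^*\}\subset\Omega\cap\{|u|\le Cw^s\}.
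\end{equation}
If $\beta=0$, take $f_j=f^\circ$. If $\beta>0$, then $u$ is continuous and vanishes on $D^*$, so $|u|\lesssim h^{\min(\beta,1)}$ on $\Omega$. For $\beta\le\bar\alpha$ we have $s=\bar\alpha\min(\beta,1)$, and again $f_j=f^\circ$ works.

Let $\beta>\bar\alpha$. Then $s=\beta>1$, and $\alpha\ge1$ by our standing assumption. Let $I$ be the set of points of $w\mathbb Z^d\cap\cX$ within supremum distance $w$ of $\Omega$, so that $\chi_I=1$ on $\Omega$. Since $h\lesssim w$ and $D^*$ lies in at most $KT$ Lipschitz graphs, $|I|\lesssim w^{-(d-1)}$. Lemma \ref{lem:taylor} gives a network $\tilde u$ with $\|\tilde u-\chi_Iu\|_\infty\le\xi$, where $\xi\asymp w^\beta$. Put
\[
f_j=\clip\Big(f^\circ+\frac2\xi\big\{\sigma(\tilde u-\xi)-\sigma(-\tilde u-\xi)\big\}\Big).
\]
Where the added term is nonzero, $|\tilde u|>\xi$, so the term has the sign of $u$ and hence of $C^*$. Thus $f_j=C^*$ outside $\Omega$. On $\Omega\cap\{|u|\ge3\xi\}$ the added term has magnitude at least two, and $f_j=C^*$ there too. This proves (\ref{eq:both}).

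\emph{Step 4: conclusion.} By (\ref{eq:both}), (M) and (N),
\[
P_X(f_j\ne C^*)\lesssim\min\{w^{\bar\alpha\gamma},w^{qs}\}\asymp2^{-ja},
\]
and $w^s\asymp2^{-jb}$. This is (\ref{eq:good}). The network $f_j$ has $O(\log n)$ layers and $O(2^j\log n)$ nonzero parameters of magnitude $n^{O(1)}$, so it lies in $\cF_j$ for large $A$. If $\alpha\ge\max\{1,\beta\}$, then $f_j=f^\circ$ is determined by at most $KT$ coordinate indices and as many members of the covering set. The last claim follows from (\ref{eq:KT}).
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Let $\cG_j\subset\cF_j$ be a minimal $1/n$-covering set of $\cF_j$. By (\ref{eq:entropy}), (A2) holds with $H\asymp\log^3n$. Condition (A3) holds with $\psi_{\bff}=\pi_{\bff}$ and $\kappa=1$.

Replacing each member of a chain by a nearest element of $\cG_j$ changes $1-yf_J+\pi_{\bff}$ by at most $15/n$ at every point. Hence the rounded version of $\hat\bff$ satisfies the hypothesis of Proposition \ref{prop:oracle} with $\varrho=16/n$. Compare it with the rounded version of the chain $\bff$ of Proposition \ref{prop:approx}. Undoing both roundings and using $H/n\asymp1/\bar n$, we obtain
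\[
\E R(\hat f_n)\lesssim R(f_J)+P\pi_{\bff}+\lambda_{j_0}P_X(|u|\le\lambda_{j_0})+\sum_{j=j_0}^J\frac{2^j}{\bar n\lambda_j}+\frac1n .
\]
Lemma \ref{lem:rate} and (\ref{eq:zhang}) complete the proof.\qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:lower}

We use Assouad's method with perturbed boundaries, as in \citet{MT99}.

\emph{Boundaries.} Let $1/w\in\mathbb N$ and $m=w^{-(d-1)}$. Divide $[0,1]^{d-1}$ into $m$ cubes of side $w$ with centers $\bz_1,\dots,\bz_m$. Fix a smooth $\varphi:\mathbb R^{d-1}\to[0,1]$ that equals one on $[-1/4,1/4]^{d-1}$ and vanishes outside $[-1/3,1/3]^{d-1}$. For $\omega\in\{-1,1\}^m$, put
\[
\Phi_\omega(\bz)=\sum_{l=1}^m\omega_l\varphi\Big(\frac{\bz-\bz_l}w\Big),\qquad h=c_0w^{\bar\alpha},\qquad v_\omega(\bx)=x_d-\frac12+h\Phi_\omega(\bx_{-d}).
\]
For each fixed $p>0$, $\|\Phi_\omega\|_{\cH^p}\lesssim w^{-p}$. Choose the constant $c_0\le1/4$ so small that $1/2-h\Phi_\omega$ is $1$-Lipschitz and lies in $\cH^{\alpha,1}$. Then $C^*_\omega=\sign v_\omega$ satisfies (B), and $\Delta\ge|v_\omega|/2$ because $v_\omega$ is $2$-Lipschitz.

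\emph{Distributions.} Suppose that
\begin{equation}\label{eq:cond}
0<t\le c_0m^{-b}/2,\qquad0<\tau\le\min\{t^q,h^\gamma\},\qquad n\tau t^2\le m .
\end{equation}
Let $P_X$ spread mass $\tau/m$ uniformly on each of the boxes
\[
B_l=\{\bx:\|\bx_{-d}-\bz_l\|_\infty\le w/4,\ |x_d-1/2|\le h/2\},\qquad l=1,\dots,m,
\]
and mass $1-\tau$ uniformly on
\[
B_0=\{\bx\in\cX:x_d\le1/8,\ \|\bx_{-d}-\bz_l\|_\infty>w/3\text{ for all }l\}.
\]
The density is at most $\max\{24,2^{d-1}\tau/h\}$, which is bounded if $\gamma\ge1$.

Let $\beta'=\min(\beta,1)$, and let $\rho(z)=\sign(z)|z|^{\beta'}$ for $z\ne0$ and $\rho(0)=0$. Fix a smooth $\zeta:[0,1]\to[0,1]$ equal to one on $[0,1/8]$ and to zero on $[1/4,1]$. Define $P_\omega$ by $P_X$ and
\[
u_\omega(\bx)=t\rho(v_\omega(\bx)/h)-\zeta(x_d)/2 .
\]
Since $t\le h^{\beta'}/2$ and $|v_\omega|\le1$, we have $|u_\omega|\le1$. Also $v_\omega<0$ wherever $\zeta>0$, so $C_\omega^*$ is a Bayes classifier.

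If $0<\beta\le1$, then $\rho$ is $\beta$-H\"older and $th^{-\beta}\le1/2$, so $\|u_\omega\|_{\cH^\beta}$ is bounded. If $\beta>1$, then $u_\omega=(t/h)(x_d-1/2)+t\Phi_\omega-\zeta/2$ with $t\le h$ and $t\le w^\beta$, so the norm is again bounded. Thus (S) holds for large $r$.

On $B_l$ with $l\ge1$, we have $\omega_lv_\omega\in[h/2,3h/2]$, and hence $\omega_lu_\omega\in[t/2,3t/2]$ and $\Delta\ge h/4$. On $B_0$, we have $u_\omega\le-1/2$ and $\Delta\ge1/8$. By the bound on $\tau$, (N) holds with $C_N=2^q$ and (M) holds with $C_M=8^\gamma$.

\emph{Testing.} Let $\omega,\omega'$ differ only in the $l$-th coordinate. Then $u_\omega=u_{\omega'}$ on $B_0$ and on all boxes other than $B_l$. On $B_l$, the $\chi^2$-divergence between the laws of the label is $(u_\omega-u_{\omega'})^2/(1-u_{\omega'}^2)\le10t^2$. So the Kullback--Leibler divergence between the two samples is at most $10n\tau t^2/m\le10$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12e^{-10}$ \citep[Lemma 2.6]{T09}. Apply this to the test $\sign\hat f(\bx)$ for $\bx\in B_l$, integrate over $\bx$, sum over $l$ and average over $\omega$. This gives
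\[
\max_\omega\E_\omega\big[\cE(\hat f,C_\omega^*)\big]\ge e^{-10}\tau t/8 .
\]

\emph{Choice of the parameters.} Let $p\ge b$ satisfy $qp\le a$. Take the smallest admissible $m$ with $m^{a+2p+1}\ge n$, and put $t=c_0m^{-p}/2$ and $\tau=(c_0/2)^{q+\gamma}m^{-a}$. Since $h^\gamma\ge c_0^\gamma m^{-a}$, (\ref{eq:cond}) holds, and $\tau t\asymp n^{-(a+p)/(a+2p+1)}$. The choice $p=b$ gives $n^{-\theta_1}$. If $q>0$, the choice $p=a/q$ gives $n^{-\theta_2}$. If $q=0$, then $\theta_2=1/2$, and we take $m=1$, $t=c_0/(2\sqrt n)$ and $\tau=c_0^\gamma$.\qed

\subsection{Proof of Theorem \ref{th:adapt}}

A nondecreasing sequence of a given length at most $k$, with values in a set of size $k$, can be chosen in at most $4^k$ ways. Hence there are $n^{O(1)}$ candidates. Condition on the first half of the data, and apply Lemma \ref{lem:max} on the second half to the functions $y(C^*-f)$, where $f$ ranges over the candidates. For $\mu\in(0,1]$,
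\[
\mu|f-C^*|\le\tfrac12|u||f-C^*|+2\mu\one(|u|\le2\mu).
\]
Using (N) and taking $\mu=(\log n/n)^{1/(q+2)}$, we obtain
\[
\E R(\hat f_n^{\rm ad})\le2\,\E\min_fR(f)+O\big((\log n/n)^{(q+1)/(q+2)}\big).
\]
The tuning of Theorem \ref{th:upper} is among the candidates, and $\theta\le(q+1)/(q+2)$. This proves the first claim.

Now assume only (N) and (S). Put $b=\beta/d$ and $a=qb$. Define $J$ and $\lambda_J$ by (\ref{eq:tuning}) with $\bar n=n/\log^3n$, and let $j_0=J$. Lemma \ref{lem:taylor} with the full grid and $w=1/\lceil2^{J/d}\rceil$ gives $\|\tilde u-u\|_\infty\le\xi\asymp2^{-Jb}$. The network $f_J=\clip(\tilde u/\xi)$ lies in $\cF_J$ for $L=\lceil A\log n\rceil$ and equals $C^*$ on $\{|u|\ge2\xi\}$. Since $\lambda_J\asymp2^{-Jb}$, each of $R(f_J)$, $\lambda_J^{q+1}$ and $2^J/(\bar n\lambda_J)$ is
\[
O\big(2^{-Jb(q+1)}\big)=O\big(\bar n^{-\beta(q+1)/(\beta(q+2)+d)}\big).
\]
The last display in the proof of Theorem \ref{th:upper} applies to this candidate, and the hold-out bound gives the second claim.\qed

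\subsection{Proof of Theorem \ref{th:signed}}

The key fact is that a difference of Poisson variables, after a little mass is added at zero, is exactly a mixture of Poisson variables with a sign.

\begin{lemma}\label{lem:mix}
Let $k\ge4$, and let $N_+,N_-$ be independent Poisson variables with means $k_\pm=(k\mp\sqrt k)/2$. Put $Z=N_+-N_-$, $p_0=\Pr(Z=0)$ and
\[
Q=\frac{\mathrm{Law}(Z)+p_0\delta_0}{1+p_0}.
\]
There is a random pair $(\omega,\Lambda)\in\{-1,1\}\times[0,k]$ such that, if $N$ is Poisson with mean $\Lambda$ given $(\omega,\Lambda)$, then $\omega N$ has law $Q$. Moreover, $\E\Lambda\le\sqrt{2k}$, and $Q([\sqrt k,\infty))\ge1/50$ for large $k$.
\end{lemma}

\begin{proof}
Write $N_+=\Pi(k_+)$, where $\Pi$ is a unit rate Poisson process independent of $N_-$, and let $S=\inf\{t\ge0:\Pi(t)\ge N_-\}$. Then $\{Z\ge0\}=\{S\le k_+\}$, and on this event $Z=\Pi(k_+)-\Pi(S)$. By the strong Markov property, given $S$ on this event, $Z$ is Poisson with mean $k_+-S$. Hence the restriction of $\mathrm{Law}(Z)$ to $\{0,1,\dots\}$ is a mixture of Poisson laws with means in $[0,k]$, of total weight $\Pr(Z\ge0)$. The same argument applies to $-Z$. The restrictions to $\{Z\ge0\}$ and $\{Z\le0\}$ add up to $\mathrm{Law}(Z)+p_0\delta_0$, which proves the representation.

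Next, $\E\Lambda=\E N\le\E|Z|\le(\E Z^2)^{1/2}=\sqrt{2k}$. Finally, $Z/\sqrt k$ converges in law to a normal variable with mean $-1$ and variance one. So $p_0\to0$, and $Q([\sqrt k,\infty))$ tends to the standard normal tail at $2$, which exceeds $0.022$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:signed}]
We use $w,m,\bz_l,h$ and $C_\omega^*$ from Section \ref{sec:lower}. As $\beta=0$, we have $h^\gamma=c_0^\gamma m^{-a}$. Let $\xi=1/2800$ and $D=a(q+2)+q+1$. Take the largest admissible $m\le n^{(q+1)/D}$, and define $k$ and $\epsilon$ by
\[
\sqrt k=\xi c_0^\gamma n^{a/D},\qquad\epsilon=m\sqrt k/n .
\]
Then $k\to\infty$, $\epsilon\asymp n^{-\theta_0}$, and
\begin{equation}\label{eq:mass}
mk/n\le\xi k^{-q/2}\le\xi,\qquad\epsilon\le\xi h^\gamma .
\end{equation}

\emph{Step 1: two priors.} All inputs lie in $\{\mathbf a_0,\dots,\mathbf a_m\}$, where $\mathbf a_0=\mathbf 0$ and $\mathbf a_l=(\bz_l,1/2)$. Under both priors, $\mathbf a_0$ receives the mass not assigned to the other points, and $\eta(\mathbf a_0)=V$ is uniform on $[0,1/4]$, independently of all other parameters. Off these points, let $u=0$ on $D^*$ and $u=C^*$ elsewhere.

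Under the \emph{noisy prior}, $C^*=\sign(x_d-3/4)$. The points $\mathbf a_1,\dots,\mathbf a_m$ independently receive mass $k/n$ with probability $1/(1+p_0)$ and mass zero otherwise, and $u(\mathbf a_l)=-k^{-1/2}$. On the support, $\Delta\ge1/4$, so (M) holds. Condition (N) follows from (\ref{eq:mass}) and $|u(\mathbf a_0)|\ge1/2$.

Under the \emph{clean prior}, draw independent copies $(\omega_l,\Lambda_l)$ of the pair in Lemma \ref{lem:mix}. Let $C^*=C^*_\omega$, give $\mathbf a_l$ mass $\Lambda_l/n$, and put $u(\mathbf a_l)=\omega_l$. Then (B) and (N) hold. Since $\Delta(\mathbf a_l)\ge h/2$ and $\Delta(\mathbf a_0)\ge1/4$, (M) holds on the event $G=\{\sum_l\Lambda_l/n\le h^\gamma\}$. By Markov's inequality and (\ref{eq:mass}), $\Pr(G^c)\le2\xi$.

Under either prior, the total mass of $\mathbf a_1,\dots,\mathbf a_m$ is at most $mk/n\le\xi$.

\emph{Step 2: the signed counts.} Let $Z_l=\nu_n(\{\mathbf a_l\})$ and $\bZ=(Z_1,\dots,Z_m)$. A signed estimator is a function of $(Z_0,\bZ)$ and its seed. The total variation distance between $\mathrm{Bin}(n,p)$ and the Poisson law with mean $np$ is at most $p$ \citep{BH}. Given the parameters, the $2m$ counts of the pairs $(\mathbf a_l,\pm1)$, $l\ge1$, are therefore within total variation distance $\xi$ of independent Poisson counts with the same means. Indeed, given their sum, both vectors have the same multinomial law. For the Poisson counts, Lemma \ref{lem:mix} shows that $\bZ$ has law $Q^{\otimes m}$ under both priors. So under both priors, the actual law of $\bZ$ is within $\xi$ of $Q^{\otimes m}$.

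\emph{Step 3: the count at $\mathbf a_0$.} Let $n'$ be the number of observations at $\mathbf a_0$, and let $G'=\{n'\ge0.9n\}$. By Markov's inequality, $\Pr(G'^c)\le10\xi$. Let $I(\bZ)$ be the set of integers in $[-0.9n,-0.7n]$ with the parity of $n-\sum_{l\ge1}Z_l$, which is also the parity of $n'$. Then $|I(\bZ)|\ge n/11$.

Let $\mathcal S$ be the $\sigma$-field generated by the $2m$ counts and all parameters except $V$. It is independent of $V$ and determines $\bZ$ and $n'$. On $G'$, for $z\in I(\bZ)$, the integer $e=(z+n')/2$ lies in $[0,0.15n']$. Hence, for large $n$,
\begin{align*}
\Pr(Z_0=z\,|\,\mathcal S)&=4\int_0^{1/4}\binom{n'}{e}v^e(1-v)^{n'-e}\,{\rm d}v\\
&=\frac4{n'+1}\Pr\big(\mathrm{Bin}(n'+1,1/4)\ge e+1\big)\ge\frac1n .
\end{align*}
So on $G'$, under both priors, the conditional law of $Z_0$ given $\mathcal S$ is at least $1/11$ times the uniform law on $I(\bZ)$.

\emph{Step 4: the risks.} Let $p_l(\bZ)$ be the probability that the estimator labels $\mathbf a_l$ as $+1$ when it receives $\bZ$ and a value of $Z_0$ drawn uniformly from $I(\bZ)$. Define
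\[
A_+=\frac1m\sum_{l=1}^mp_l(\bZ)\one(Z_l\ge\sqrt k),\qquad A_-=\frac1m\sum_{l=1}^m(1-p_l(\bZ))\one(Z_l\ge\sqrt k).
\]
These are functions of $\bZ$ with values in $[0,1]$. Let $\bar A_\pm$ be their means under $Q^{\otimes m}$. By Lemma \ref{lem:mix}, $\bar A_++\bar A_-\ge1/50$. Let $\mathcal R$ be the supremum of the expected excess risk of the estimator over the model.

Under the noisy prior, $Z_l\ge\sqrt k$ implies that $\mathbf a_l$ has mass $k/n$, and labeling it $+1$ then costs $\sqrt k/n$. By Steps 2 and 3,
\[
\mathcal R\ge\frac\epsilon{11}\E[A_+\one_{G'}]\ge\frac\epsilon{11}(\bar A_+-11\xi).
\]
Under the clean prior, $Z_l\ge\sqrt k$ implies $\omega_l=1$, and labeling $\mathbf a_l$ as $-1$ then costs $\Lambda_l/n$. Given the parameters, $|Z_l|$ has mean $\Lambda_l$, so $\Pr(Z_l\ge\sqrt k,\ \Lambda_l<\xi\sqrt k)\le\xi$. Therefore
\begin{align*}
\mathcal R&\ge\frac1{11}\E\Big[\one_{G\cap G'}\sum_{l=1}^m\frac{\Lambda_l}n(1-p_l(\bZ))\one(Z_l\ge\sqrt k)\Big]\\
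&\ge\frac{\xi\epsilon}{11}\big(\E A_--\Pr(G^c)-\Pr(G'^c)-\xi\big)\ge\frac{\xi\epsilon}{11}(\bar A_--14\xi).
\end{align*}
One of $\bar A_\pm$ is at least $1/100$, and $14\xi=1/200$. Hence $\mathcal R\ge\xi\epsilon/2200\gtrsim n^{-\theta_0}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:erm}}

We may assume $F\le2$. Put $\kappa_0=(F-1)/14$. For the first claim, take $\cG_j$ and $\bar n=n/\log^3n$ as in the proof of Theorem \ref{th:upper}. For the second, let $\cG_j$ be the finite subset of $\cF_j$ in Proposition \ref{prop:approx}, and let $\bar n=n$. In both cases (A2) holds with $H\asymp n/\bar n$, and $\cG_j$ contains a function within $1/n$ of the network $f_j$ of Proposition \ref{prop:approx}. We use the tuning (\ref{eq:tuning}).

Draw $U$ uniformly from $[-1/2,1/2]$, and let $M=4n^2\sum_j|\cG_j|$. For $\mathbf g\in\prod_j\cG_j$, define the chains $\bar{\mathbf g}$ and $\mathbf c$ by
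\[
\bar g_j=\clip\big(M(g_j-U)\big),\qquad c_j=\sign(g_j-U),
\]
and put
\[
f_{\mathbf g}(\bx)=\clip_{1+\kappa_0\pi_{\bar{\mathbf g}}(\bx)}\big(M(g_J(\bx)-U)\big).
\]
This is a network of depth $O(\log n)$ with $O(2^J\log n)$ nonzero parameters. It is bounded by $F$, and $\sign f_{\mathbf g}=c_J$ everywhere. Let $\cF_n^F$ be the set of all $f_{\mathbf g}$.

Let $G$ be the event that $M|g(\bx_i)-U|\ge2$ for all $i$ and all $g\in\bigcup_j\cG_j$. A union bound gives $\Pr(G^c)\le1/n$. On $G$, at every input $\bx_i$ we have $\bar g_j=c_j$ and $f_{\mathbf g}=(1+\kappa_0\pi_{\mathbf c})c_J$. Consequently,
\[
\phi(y_if_{\mathbf g}(\bx_i))=1-y_ic_J(\bx_i)+\psi_{\mathbf c}(\bx_i,y_i),\qquad\psi_{\mathbf c}(\bx,y)=\kappa_0\pi_{\mathbf c}(\bx)\one(y\ne c_J(\bx)).
\]
On $W$, each label has conditional probability at least $1/4$. So (A3) holds with $\kappa=\kappa_0/4$ for the classes $\{\sign(g-U):g\in\cG_j\}$.

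Write $\tilde f_n=f_{\hat{\mathbf g}}$, and let $\hat{\mathbf c}$ be the corresponding chain of classifiers. The criterion $P_n[1-yc_J+\psi_{\mathbf c}]$ takes values in $[0,3]$, so $\hat{\mathbf c}$ minimizes it up to $\varrho=3\cdot\one_{G^c}$. If $\|g_j-f_j\|_\infty\le1/n<1/2$, then $c_j=C^*$ wherever $f_j=C^*$. Hence, for every value of $U$, some chain $\mathbf c$ satisfies (\ref{eq:good}). Apply Proposition \ref{prop:oracle} and Lemma \ref{lem:rate} conditionally on $U$, and then average over $U$. This gives
\[
\E\big[\cE(\tilde f_n,C^*)\big]\le\E R(\hat c_J)\lesssim\ell_n\bar n^{-\theta}+1/n,
\]
which proves both claims.\qed

\end{document}
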